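# FAST RATES FOR ONLINE MULTI-SOURCE TRANSFER WHEN SOURCES REACT TO THE LEARNER

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical guarantees for online transfer learning usually assume that sources evolve independently of the target data. This assumption fails when sources inspect the deployed predictor and retrain in response. I study such reactive sources for binary prediction under log loss, with an i.i.d. target whose records the sources do not see. I propose Debiased Cascade Aggregation (DCA), which reuses the target records while learning to cancel the bias that the feedback creates. With $m$ sources, $T$ rounds, and $N$ target records so far, DCA matches the risk of the best predictor ever supplied to within $\log(mT)/N$, up to factors polylogarithmic in $N$ and the inverse failure probability. For $T$ polynomial in $N$, this is optimal up to such factors even for sources that never change. The cumulative regret is polylogarithmic, however often the best source changes. DCA combines source predictions nonlinearly, and this is necessary. Among learners that publish a weighted average of source and target-only predictors, the minimax regret is $T^{1/3}$ up to logarithmic factors.

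## 1 Introduction

A learner with few target labels can borrow predictors from related domains, provided that it can tell which ones help. For $k$ predictors chosen independently of $N$ target records, the cost of finding out is well understood. A suitable weighted average has expected log loss within $(\log k)/(N+1)$ of the best predictor (Yang, 2000; Catoni, 2004), and rates of this order are optimal for aggregation (Tsybakov, 2003).

Online transfer learning (Zhao et al., 2014) poses this problem repeatedly. Anonymous (2026) lets source reliability shift over time and proposes AMTL, which averages a target-only predictor with source-specific predictors. Its pathwise bound charges for each switch of the comparator, as other tracking bounds do (Herbster & Warmuth, 1998; Mourtada & Maillard, 2017). Its statistical bounds require exogenous source changes. However, deployment can itself cause the sources to change. Suppose that a hospital publishes a risk model, and its partners study that model and send back revised ones. The revisions now depend on the very records that the hospital would use to evaluate them. Can the learner still follow the best source at the rate $1/N$?

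The closest results come from adaptive data analysis, where differential privacy permits the reuse of a holdout (Dwork et al., 2015; Bassily et al., 2016; Feldman & Steinke, 2018). For adaptively submitted models, the Ladder and Shaky Ladder track the best risk with errors $\tilde O(N^{-1/3})$ and $\tilde O(N^{-2/5})$ (Blum & Hardt, 2015; Hardt, 2017), and Allouah & Duchi (2026) consider richer feedback. For $k$ queries of accuracy $\alpha$, Cohen & Stemmer (2026) report a mechanism of Lyu that uses $\tilde O(\sqrt k/\alpha+\alpha^{-4})$ records. Gribelyuk et al. (2026) take up the question of whether $\tilde O(\sqrt k/\alpha+\alpha^{-2})$ records suffice. Going beyond the usual privacy argument is therefore not new, and I claim no priority for that general idea. However, estimating each risk to a common accuracy cannot give an error below $N^{-1/2}$. To my knowledge, no rate near $1/N$ was known for aggregating arbitrary adaptively submitted predictors.

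This paper attains that rate and shows that source weighting cannot. All results concern an i.i.d. target and sources that see the learner's published output but not its records. The contributions are as follows.

- A method, DCA, with excess log loss $\tilde O(\log(mT)/N)$ relative to the best predictor supplied so far, simultaneously over rounds. It needs no clipping of the sources, no correct model, and no bound on the number of switches. It is also differentially private.
- A minimax regret of $\tilde\Theta(T^{1/3})$ for learners that publish a weighted average, which is the form of aggregation used by AMTL. Such learners attain polylogarithmic regret against exogenous sources, so the feedback causes the gap.
- A fast oracle inequality for sparse logistic models on source representations that are revised in response to the learner.

| Expected cumulative regret | Exogenous sources | Reactive sources |
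|---|---|---|
| Weighted average | polylogarithmic (known) | $\tilde\Theta(T^{1/3})$ (Theorem 3) |
| Unrestricted aggregation | polylogarithmic (known) | polylogarithmic (Theorem 2) |

## 2 Problem Formulation

Let $\mathcal Z=\mathcal X\times\{0,1\}$. Target records are i.i.d. from an unknown law $P$, and $Pg$ denotes the mean of $g$ under $P$. A predictor is a function $f:\mathcal X\to[0,1]$. Write $f(1\mid x)=f(x)$ and $f(0\mid x)=1-f(x)$, and define its risk by
$$\mathcal R(f)=\mathbb E_P[-\log f(Y\mid X)].$$

Records arrive in batches whose sizes are fixed in advance, and $N_t$ of them are available before round $t$. Each round $t=1,\dots,T$ has three steps.

1. *Submission.* Source $j=1,\dots,m$ supplies a predictor $f_{j,t}$, which the learner may store and evaluate anywhere.
2. *Deployment.* The learner publishes a description of a predictor $p_t$.
3. *Feedback.* The learner privately applies $p_t$ to the next batch and observes its labels.

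The sources are **reactive**. Their submissions may be arbitrary functions of $P$, of everything published earlier, and of a shared random seed. The seed is independent of the target records and of the learner's randomness. The sources may collude, but they have no direct access to the records or to the predictions made on them. Sources that ignore the published output are **exogenous**.

Let $\mathcal F_t=\{f_{j,r}:j\le m,\ r\le t\}$, and define
$$\Delta_t=\mathcal R(p_t)-\min_{f\in\mathcal F_t}\mathcal R(f),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Delta_t .$$
The comparator knows the true reliability of every predictor and may switch in every round. Each batch is independent of $p_t$ and $\mathcal F_t$, so $\mathbb E\,\mathrm{Reg}_T$ is also the expected difference in cumulative batch-mean log loss. *Unit batches* means that $N_t=t-1$.

A **weighting learner** deploys
$$p_t=w_{\mathrm R,t}\,p_{\mathrm R,t}+\sum_{f\in\mathcal F_t}w_{f,t}\,f$$
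and publishes its weights. These are nonnegative numbers that sum to one, and they may depend on all of the learner's information. The target-only predictor $p_{\mathrm R,t}$ is computed from past target records and private randomness alone.

## 3 The DCA Method

Section 3.1 builds a test that can be reused under feedback. Section 3.2 uses it to aggregate predictors.

### 3.1 A Cascade of Holdouts

A *query* is a pair of functions $(q,v)$ on $\mathcal Z$ with $q^2\le v\le1$. The aim is to detect whether the gain $Pq$ is large compared with the penalty $Pv$.

A cascade has $L\ge8$ levels. Level $l$ owns a separate fold of $n$ records, with empirical mean $\widehat P_l$. The other inputs are a query limit $H$, a usage budget $\Lambda\ge L$, and a threshold $\tau$. Set
$$a=\frac1{16L},\qquad \eta=\frac a{12},\qquad \beta=\frac1{700\sqrt{L\Lambda}},\qquad \zeta=\log H+3L,$$
and require
$$4\zeta/(\beta n)\le\tau\le1. \tag{1}$$
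Each level keeps a weight function $w_l:\mathcal Z\to[1/2,3/2]$, initially equal to one.

Given a query, let $q_l=q-(l+1)av$ for $l=0,\dots,L$. For $l=1,\dots,L$ in order, draw a fresh standard logistic variable $\xi$ and check whether
$$\widehat P_l(w_lq_l)+\frac{\xi}{\beta n}>l\tau. \tag{2}$$
If no level satisfies (2), the query *passes*. Otherwise, the cascade stops at the first such $l$, outputs an *alarm at level $l$*, and updates
$$w_l\leftarrow\mathrm{clip}(w_l-\eta q_l),\qquad w_{l-1}\leftarrow\mathrm{clip}(w_{l-1}+2\eta q_{l-1}). \tag{3}$$
Here clip is the pointwise projection onto $[1/2,3/2]$, and the second update is omitted when $l=1$. The weight functions are determined by the queries and outputs. Let
$$W=\sum_{\text{alarms}}2^{l},$$
where $l$ is the level of the alarm. The cascade *fails* and halts as soon as $W\ge2^L$.

An alarm at level $l\ge2$ shows that two neighboring folds disagree, but not which one is biased. Update (3) corrects both. Its step sizes make the unknown mean $Pq$ cancel when level $l$ is given importance $2^l$.

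Noisy threshold tests that trigger public updates come from the sparse vector technique and private multiplicative weights (Hardt & Rothblum, 2010). The analysis charges a record only for the alarms to which it contributes, following Kaplan et al. (2021) and Cohen & Lyu (2023).

### 3.2 Aggregation with Local Usage Budgets

DCA predicts $1/2$ while $N_t<2$. Afterwards, let $N$ be the largest power of two with $2N\le N_t$. The rounds that share a value of $N$ form an *epoch*, which uses only records $N+1,\dots,2N$. For a confidence parameter $\delta\in(0,1/2]$, set
$$L=\lceil\log_2(512N^2/\delta)\rceil,\qquad \nu=2^{-L},\qquad H=mT(T+2L2^L), \tag{4}$$
$$n=\lfloor N/(2L^2)\rfloor,\qquad \Lambda=1025L^3,\qquad \tau=4\zeta/(\beta n).$$
If $n=0$ or $\tau>1$, DCA predicts $1/2$ throughout the epoch. Otherwise, it creates cascades on disjoint records, one for each label $c\in\{0,1\}$ and each *stage* $i\in\{1,\dots,L\}$.

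For each label $c$, DCA maintains three functions of $x$:

- a score $\pi_c(x)\in[\nu,1]$, initially $\nu$;
- a usage counter $u_c(x)$, initially $0$;
- a stage $I_c(x)\in\{1,\dots,L+1\}$, initially $1$.

To test a predictor $f$, let $\tilde f_c(x)=\max\{f(c\mid x),\nu\}$ and $y_c=\mathbf 1\{y=c\}$. The query sent to cascade $(c,i)$ is defined by
$$h=\mathbf 1\{I_c=i\}\min\Big\{\frac{(\tilde f_c/\pi_c)^{1/2}-1}{L},\,1\Big\},\qquad q=h\,(y_c-\pi_c),\qquad v=h^2\max\{y_c,\pi_c\}. \tag{5}$$

**Algorithm 1** Debiased Cascade Aggregation (round $t$)

1. Receive the new predictors and form $\mathcal F_t$.
2. Sweep through all triples $(f,c,i)$ with $f\in\mathcal F_t$ and $i\le L$, sending query (5) to cascade $(c,i)$.
3. At the first alarm in the sweep:
   - if its level is 1, set $\pi_c\leftarrow\pi_c(1+ah)$;
   - whatever its level, set $u_c\leftarrow u_c+h^2$;
   - at every $x$ with $u_c(x)>\Lambda-1$, increase $I_c(x)$ by one and reset $u_c(x)=0$ and $\pi_c(x)=\nu$;
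   - restart the sweep.
4. When a whole sweep passes, publish the alarms and $p_t=\pi_1/(\pi_0+\pi_1)$.

If a cascade fails, DCA stops testing and predicts $1/2$ for the rest of the epoch.

The score $\pi_c(1+ah)$ lies between $\pi_c$ and $\tilde f_c$, so it stays in $[\nu,1]$. The stages prevent the sources from probing a small subpopulation indefinitely. A heavily probed region moves to fresh records, while the remaining regions stay where they are.

The state needs to be stored only at the target records. The value $p_t(x)$ at a new point is obtained by replaying the alarms.

## 4 Theory

Throughout, $C$ and $c_0$ denote positive absolute constants. All proofs are in Appendix A.

### 4.1 Cascade Bound

An *analyst* chooses queries from the cascade's earlier outputs and a seed that is independent of the cascade's records and noise. It is *admissible* if, on every possible output sequence, it asks at most $H$ queries and
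$$\sum_{\text{alarms}}v(z)\le\Lambda\qquad\text{for all }z\in\mathcal Z.$$
Define the total gain at the first level by
$$G=\sum_{\text{level-1 alarms}}P(q-av).$$

**Theorem 1** (Cascade bound). *Suppose that (1) holds, the records are i.i.d. from $P$, and the analyst is admissible.*

*(a) The alarms satisfy*
$$\tau\,\mathbb EW+a\,\mathbb E\sum_{\text{alarms}}2^l\,Pv\ \le\ 4\,\mathbb EG+2^{-L}.$$

*(b) With probability at least $1-2^{-L}$, every passed query satisfies $P(q-v/4)\le(L+1)\tau$.*

Part (a) pays for all alarms out of true gains in the population. Since an alarm at level $l$ costs $2^l$, the last level rarely fires. It therefore acts as an untouched holdout, which gives part (b).

### 4.2 Fast Rates under Reactive Sources

**Theorem 2** (Fast rate at every round). *Fix $\delta\in(0,1/2]$. For every $P$ and all reactive sources, with probability at least $1-\delta$, DCA satisfies*
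$$\Delta_t\le C\,\frac{\log^7(N_t/\delta)\,\log(mTN_t/\delta)}{N_t}$$
*simultaneously for all $t\le T$ with $N_t\ge2$. With unit batches, $T\ge2$, and $\delta=1/T$,*
$$\mathbb E\,\mathrm{Reg}_T\le C\log^8(T)\log(mT).$$
*The published output is $(1/3,\delta)$-differentially private under replacement of one target record. The expected number of arithmetic operations and predictor evaluations is polynomial in $m$, $T$, $N_T$, and $\log(1/\delta)$.*

Proposition 1 in Appendix A records the classical lower bound of order $(\log m)/N_t$ for fixed sources. Because Theorem 2 is linear in $\log m$, a source can also submit an entire model class.

**Corollary 1** (Sparse logistic models on reactive representations). *Assume unit batches, $1\le s\le d$, and $R\ge1$. Suppose that in each round every reactive source supplies an offset $o_{j,t}:\mathcal X\to\mathbb R$ and features $\phi_{j,t}:\mathcal X\to[-1,1]^d$. Let $\sigma$ be the logistic function. There is a learner such that, with probability at least $1-\delta$, for all $3\le t\le T$,*
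$$\mathcal R(p_t)\le\min_{j\le m,\ r\le t}\ \inf_{\|\theta\|_0\le s,\ \|\theta\|_\infty\le R}\mathcal R\big(\sigma(o_{j,r}+\theta^\top\phi_{j,r})\big)+C\log^7(T/\delta)\,\frac{s\log(dRT)+\log(m/\delta)}{t}.$$

This covers sparse corrections to a fitted source model, as used by Tian & Feng (2023). It requires no restricted curvature or correct specification. The learner enumerates a grid, so its running time is exponential in $s$.

### 4.3 The Limit of Source Weighting

Against exogenous sources and with unit batches, the mixture rule of Yang (2000) and Catoni (2004), applied to $\mathcal F_t$, is a weighting learner with $\mathbb E\Delta_t\le\log(mt)/t$. Reactive sources change the attainable exponent.

**Theorem 3** (Minimax regret of weighting). *Assume unit batches and $T\ge10^5$.*

*(a) There is a finite covariate space on which the following holds. For every weighting learner, there are a target law and two reactive sources, with predictions in $[1/4,3/4]$, such that*
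$$\mathbb E\,\mathrm{Reg}_T\ge c_0T^{1/3}.$$
*The bound remains true if the comparator must use one of the two current predictors.*

*(b) There is a weighting learner such that, for every $P$ and all reactive sources,*
$$\mathbb E\,\mathrm{Reg}_T\le C\,T^{1/3}\log^5(T)\log^{2/3}(mT).$$

Part (a) covers every rule for computing the weights, including every transition graph. The sources attach a small improvement on most of the population to a probe of a rare subpopulation. A weighted average cannot take the improvement without also responding to the probe. Its responses let the sources identify the learner's records in that subpopulation and make them uninformative. DCA avoids this by updating different regions separately.

## 5 Conclusion

For an i.i.d. target with private records, sources that react to the deployed predictor cost only logarithmic factors in log-loss aggregation. Achieving this requires leaving the class of published weighted averages, whose minimax regret is $\tilde\Theta(T^{1/3})$. The constants and logarithmic powers in DCA are large, so the results determine rates and do not establish practical performance. The exact logarithmic cost of feedback, and the case in which the target law also reacts, remain open.

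## A Technical Conditions and Proofs

### A.1 Conventions and an exchange identity

All strategies and functions are jointly measurable. I repeatedly use
$$\log(1+x)\ge x-x^2\quad(x\ge-1/2),\qquad e^x\le1+x+x^2\quad(|x|\le1).$$

Sections A.1–A.4 concern one cascade under the conditions of Theorem 1. It raises at most $2^L$ alarms. Since $(L+1)a\le1/8$,
$$|q_l|\le\tfrac98\sqrt v. \tag{6}$$
Let $V_l$ be the sum of $v$ over the level-$l$ alarms, with $V_{L+1}=0$. Set $A_l=\mathbb E\,PV_l$.

Fix a level $l$. Let $Z$ be the first record in its fold, and let $Z'\sim P$ be independent of everything else. Let $\omega$ be the full sequence of outputs. Given the analyst's seed, $\omega$ determines all queries and weight functions.

Condition on that seed and on all of the cascade's records other than $Z$. Write $Q_z(\omega)$ for the probability of $\omega$ when $Z=z$. These laws have a common finite support. Define
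$$\rho=\frac{Q_{Z'}(\omega)}{Q_Z(\omega)},\qquad \mathcal E=\{|\log\rho|\le1/3\}.$$
For any bounded $F$, which may also depend on the conditioned variables, exchanging the i.i.d. variables $Z$ and $Z'$ gives
$$\mathbb E[\rho\,F(Z,Z',\omega)]=\mathbb E\sum_\omega Q_{Z'}(\omega)F(Z,Z',\omega)=\mathbb E\,F(Z',Z,\omega).$$
The event $\mathcal E$ is invariant under this exchange. Hence
$$\mathbb E[\mathbf 1_{\mathcal E}\,\rho\,F(Z,\omega)]=\mathbb E[\mathbf 1_{\mathcal E}\,F(Z',\omega)]. \tag{7}$$
Thus the weight $\rho$ makes a used record behave like a fresh one. Shenfeld & Ligett (2023) describe adaptive bias through a related likelihood ratio. The learner does not need to compute $\rho$, because update (3) competes with it.

### A.2 The influence of one record

**Lemma 1** (Likelihood-ratio bounds). *Set $\epsilon=2e^{-4L}$. Conditional on any values of the seed, the records, and $Z'$, the event $\mathcal E^c$ has probability at most $\epsilon$. Moreover,*
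$$\mathbb E[\mathbf 1_{\mathcal E}(\rho-1)^2]\le24\beta^2\,\mathbb E[V_l(Z)+V_l(Z')].$$

*Proof.* Condition on the seed, the records, and $Z'$. Only the comparisons (2) made at level $l$ contribute to $\rho$. Index them by $i$. Let $B_i$ indicate an alarm at comparison $i$, and let $\theta_i$ be its probability given the past.

Replacing $Z$ by $Z'$ shifts the log odds of $B_i$ by the predictable amount
$$d_i=\beta\{(w_lq_l)(Z')-(w_lq_l)(Z)\}.$$
By (6), $|d_i|\le4\beta$ and $d_i^2\le6\beta^2\{v(Z)+v(Z')\}$. Admissibility gives
$$\sum_iB_id_i^2\le6\beta^2\{V_l(Z)+V_l(Z')\}\le12\beta^2\Lambda. \tag{8}$$
The log likelihood ratio is
$$\log\rho=\sum_i(B_id_i-\psi_i),\qquad \psi_i=\log\{1+\theta_i(e^{d_i}-1)\}\in[\theta_id_i,\ \theta_id_i+\theta_id_i^2].$$
The lower bound on $\psi_i$ is Jensen's inequality.

Let $s=\pm15L$ and $x_i=sd_i$. Since $\Lambda\ge L$, we have $|x_i|\le1/4$. On this range,
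$$\log(1+x-x^2)\ge x-x^2-(x-x^2)^2\ge x-3x^2.$$
Therefore
$$\mathbb E\big[e^{s(B_id_i-\psi_i)-3B_ix_i^2}\mid\text{past}\big]\le\{1+\theta_i(x_i-x_i^2)\}\,e^{-\theta_ix_i+|s|\theta_id_i^2}\le1,$$
where the last step uses $|s|d_i^2\le x_i^2$. The product of these exponentials is a supermartingale. By (8), $3\sum_iB_ix_i^2\le8100L^2\beta^2\Lambda\le L$, so $\mathbb E\rho^s\le e^L$. Markov's inequality for the two signs gives $\Pr(\mathcal E^c)\le2e^{L-5L}=\epsilon$.

Since $\mathbb E\rho=1$,
$$\mathbb E[\rho-1-\log\rho]=\mathbb E\sum_i(\psi_i-\theta_id_i)\le\mathbb E\sum_i\theta_id_i^2=\mathbb E\sum_iB_id_i^2.$$
The function $\rho-1-\log\rho$ is nonnegative, and it is at least $(\rho-1)^2/4$ on $\mathcal E$. Apply (8) and remove the conditioning. □

### A.3 Learning the debiasing weight

Write the successive updates of $w_l$ as $w^{(k+1)}=\mathrm{clip}(w^{(k)}-g_k)$. Thus $g_k=\eta q_l$ at a level-$l$ alarm, and $g_k=-2\eta q_l$ at a level-$(l+1)$ alarm. Define the accumulated bias
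$$D_l=\sum_k\{\widehat P_l(w^{(k)}g_k)-Pg_k\}.$$

**Lemma 2** (Accumulated bias). *For every level $l$,*
$$\mathbb ED_l\le(30\beta^2+\eta^2)A_l+4\eta^2A_{l+1}+2^L\epsilon.$$

*Proof.* The cascade treats the records in a fold symmetrically, and $Z'$ is independent of the run. Hence
$$\mathbb ED_l=\mathbb E\sum_k\{w^{(k)}(Z)g_k(Z)-g_k(Z')\}.$$

On $\mathcal E$, we have $\rho\in[1/2,3/2]$. Projection onto this interval cannot increase the distance to $\rho$, so
$$(w^{(k+1)}(Z)-\rho)^2\le(w^{(k)}(Z)-g_k(Z)-\rho)^2.$$
Expanding and summing gives the online gradient descent inequality (Zinkevich, 2003),
$$\sum_kw^{(k)}(Z)g_k(Z)\le\rho\sum_kg_k(Z)+\tfrac12(\rho-1)^2+\tfrac12\sum_kg_k(Z)^2.$$
It holds pathwise, so the dependence of $\rho$ on the whole run is harmless.

By (7), the term $\rho\sum_kg_k(Z)$ cancels $\sum_kg_k(Z')$ in expectation on $\mathcal E$. On $\mathcal E^c$, each of the at most $2^L$ summands in the formula for $\mathbb ED_l$ is at most $6\eta$. By (6), $\sum_kg_k^2\le\frac43\eta^2(V_l+4V_{l+1})$. Lemma 1 now yields
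$$\mathbb ED_l\le12\beta^2\{\mathbb EV_l(Z)+A_l\}+\tfrac23\eta^2\,\mathbb E[V_l(Z)+4V_{l+1}(Z)]+6\eta2^L\epsilon.$$

On $\mathcal E$, we have $1\le\frac32\rho$. A second use of (7) therefore gives
$$\mathbb EV_{l'}(Z)\le\tfrac32A_{l'}+2^L\epsilon\qquad\text{for }l'\in\{l,l+1\}.$$
Substitute these bounds and use $12\beta^2+\frac{10}3\eta^2+6\eta\le1$. □

### A.4 Proof of Theorem 1

Draw all $HL$ logistic variables in advance, and let $\Xi$ be the sum of $(|\xi|-\zeta)_+$ over them. Since $\Pr(|\xi|>x)\le2e^{-x}$, we have $\mathbb E\,\Xi\le2Le^{-3L}$.

*Part (a).* Consider an alarm at level $l\ge2$. Comparison (2) holds at level $l$ and fails at level $l-1$. Call the two noise variables $\xi$ and $\xi'$. The alarm contributes to $\sum_l2^lD_l$ the amount
$$2^l\eta\big\{\widehat P_l(w_lq_l)-\widehat P_{l-1}(w_{l-1}q_{l-1})+P(q_{l-1}-q_l)\big\}\ge2^l\eta\Big\{\tau+aPv-\frac{|\xi|+|\xi'|}{\beta n}\Big\}.$$
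An alarm at level 1 contributes
$$2\eta\{\widehat P_1(w_1q_1)-Pq_1\}\ge2\eta\Big\{\tau+aPv-\frac{|\xi|}{\beta n}\Big\}-2\eta P(q-av).$$

By (1), $2\zeta/(\beta n)\le\tau/2$ and $1/(\beta n)\le1/4$. Each noise variable occurs in at most one alarm. With $A=\sum_l2^lA_l$, summation gives
$$\sum_l2^l\,\mathbb ED_l\ge\eta\Big\{\frac\tau2\,\mathbb EW+aA-2\,\mathbb EG-2^{L-2}\,\mathbb E\,\Xi\Big\}.$$
On the other hand, $3\eta^2=a\eta/4$ and $30\beta^2\le a\eta/4$. Lemma 2 therefore gives
$$\sum_l2^l\,\mathbb ED_l\le(30\beta^2+3\eta^2)A+2^{2L+1}\epsilon\le\frac{a\eta}2A+2^{2L+1}\epsilon.$$
Combining the two bounds, with $1/\eta=192L$,
$$\tau\,\mathbb EW+aA\le4\,\mathbb EG+L(2e^{-3})^L+1536L(4e^{-4})^L.$$
For $L\ge8$, the last two terms sum to less than $2^{-L}$.

*Part (b).* A level-$L$ alarm halts the cascade, so $w_L\equiv1$ at every comparison. Consider a shadow run with the same records, seed, and noise, in which level $L$ never raises an alarm. Its queries are independent of fold $L$. The queries of the real run form a prefix of them.

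For one shadow query, put $g=q-v/8$. Then $g\le q_L$ and $g^2\le\frac{81}{64}v$. Since $Pe^{-g/16}\le\exp(-Pg/16+Pg^2/256)$, Markov's inequality shows that, with probability at least $1-e^{-\zeta}$,
$$\widehat P_Lg\ge Pg-\frac{Pg^2}{16}-\frac{16\zeta}n\ge P(q-v/4)-\frac{16\zeta}n.$$
The level-$L$ noise for this query is at least $-\zeta$ with probability at least $1-e^{-\zeta}$. If both events hold and the query passes in the real run, then
$$P(q-v/4)\le L\tau+\frac{\zeta}{\beta n}+\frac{16\zeta}n\le(L+1)\tau.$$
A union bound over the queries gives failure probability at most $2He^{-\zeta}\le2^{-L}$. □

### A.5 Proof of Theorem 2

**Lemma 3** (Truncated scores). *Let $B\ge1$ and $x>-1$, with $\log(1+x)\le3B/4$. Then $h=\min\{x/B,1\}$ satisfies*
$$\log(1+x)\le B(h-h^2/4),\qquad B(h+h^2/4)\le x+x^2/2.$$

*Proof.* For $x\le1$, the first inequality follows from $\log(1+x)\le x-x^2/4$. For $1<x\le B$, its right side is at least $3x/4\ge\log(1+x)$. For $x>B$, its right side equals $3B/4$. The second inequality follows from $h\le x/B$ and $|h|\le|x|/B$. □

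Fix an epoch. I show that, with probability at least $1-\delta/(2N)$, all of its rounds satisfy
$$\Delta_t\le CL^7\zeta/N. \tag{9}$$
If $n=0$ or $\tau>1$, this follows from $\Delta_t\le\log2$. Assume otherwise.

For a given cascade, regard the sources, the rest of DCA, and all other cascades as its analyst. Their records and randomness form a seed independent of that cascade. There are at most $T+2L2^L$ sweeps, so the cascade receives at most $H$ queries. Also $v\le h^2\le1$, and a point leaves its stage once its usage exceeds $\Lambda-1$. Thus the analyst is admissible.

*Step 1: Separating the labels.* For a score $\pi$ with values in $[\nu,1]$, define the nonnegative loss
$$\ell_c(\pi)=\pi(x)-y_c\log\pi(x).$$
The inequality $\log(\pi_0+\pi_1)\le\pi_0+\pi_1-1$ and the definition of $\tilde f_c$ give
$$\mathcal R(p_t)\le\sum_cP\ell_c(\pi_c)-1,\qquad \sum_cP\ell_c(\tilde f_c)-1\le\mathcal R(f)+2\nu. \tag{10}$$

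Let $r=(\tilde f_c/\pi_c)^{1/2}-1$, so that $\log(1+r)\le L/2$. On $\{I_c=i\}$, Lemma 3 with $B=L$ shows that query (5) satisfies
$$\begin{aligned}\ell_c(\pi_c)-\ell_c(\tilde f_c)&=2y_c\log(1+r)-2\pi_c(r+r^2/2)\\&\le2L\{h(y_c-\pi_c)-h^2(y_c+\pi_c)/4\}\le2L(q-v/4).\end{aligned} \tag{11}$$
The update at a level-1 alarm gains, pointwise,
$$\ell_c(\pi_c)-\ell_c(\pi_c(1+ah))=y_c\log(1+ah)-a\pi_ch\ge a(q-av). \tag{12}$$

*Step 2: Little mass reaches the last stage.* Fix $c$. Let $S_i$ be the random set of covariates that enter stage $i$ during the epoch, and set
$$\mu_i=\mathbb E\,P(X\in S_i,\ Y=c).$$
A point enters a stage with loss $\ell_c(\nu)\le\nu+Ly_c$. While it stays there, its score changes only at level-1 alarms of cascade $(c,i)$. Outside that stage, the queries of this cascade vanish at the point. Summing (12) therefore bounds the gain $G_i$ of this cascade:
$$\mathbb EG_i\le16L(\nu+L\mu_i). \tag{13}$$

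If $x\in S_{i+1}$, the sum of $v(x,c)=h(x)^2$ over this cascade's alarms exceeds $\Lambda-1\ge1024L^3$. Theorem 1(a) and (13) give
$$2a\cdot1024L^3\,\mu_{i+1}\le64L(\nu+L\mu_i)+\nu.$$
The left side is $128L^2\mu_{i+1}$, so $\mu_{i+1}\le(\mu_i+\nu)/2$. Since $\mu_1\le1$, it follows that $\mu_{L+1}\le2\nu$.

Points never leave stage $L+1$. By Markov's inequality, with probability at least $1-4N\nu$,
$$\sum_cP(I_c(X)=L+1,\ Y=c)\le1/N\qquad\text{throughout the epoch}. \tag{14}$$

*Step 3: The risk bound.* Theorem 1(a) and (13) also give $\mathbb EW\le130L^2/\tau\le n$ for every cascade. Hence some cascade fails with probability at most $2Ln\nu\le N\nu$. The conclusion of Theorem 1(b) fails for some cascade with probability at most $2L\nu\le N\nu$. Together with (14), the exceptional probability is at most $6N\nu\le\delta/(2N)$.

Outside this event, consider a deployment and any $f\in\mathcal F_t$. All $2L$ queries for $f$ have passed at the current state. Apply (11) and Theorem 1(b) on stages $1,\dots,L$. On stage $L+1$, use $\ell_c(\nu)\le\nu+Ly_c$ and (14). With (10), this gives
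$$\mathcal R(p_t)-\mathcal R(f)\le4L^2(L+1)\tau+L/N+4\nu.$$
Since $\tau\le CL^4\zeta/N$, inequality (9) follows.

*Step 4: Combining epochs.* The exceptional probabilities sum to at most $\delta$ over $N=1,2,4,\dots$. We also have $N>N_t/4$, $L\le C\log(N_t/\delta)$, and $\zeta\le C\log(mTN_t/\delta)$. This proves the first claim.

Every deployed predictor gives each label probability at least $\nu/2$, so $\Delta_t\le L$ always holds. With unit batches and $\delta=1/T$, the exceptional event contributes $O(\log T)$ to the expected regret. Summing the first claim over $t$ proves the second.

*Privacy and computation.* A record belongs to at most one cascade. Given the other records and all randomness outside that cascade, the entire published output is a function of its $\omega$. Lemma 1 holds for arbitrary values of the records and gives
$$Q_z(E)\le e^{1/3}Q_{z'}(E)+\epsilon$$
for all $z$, $z'$, and events $E$. Since $\epsilon\le\delta$, averaging over the outside randomness proves privacy.

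Finally, an epoch has at most $Ln\le N$ alarms in expectation, and a sweep takes $O(mTN)$ operations. □

### A.6 Proof of Corollary 1 and a fixed-source lower bound

Treat as submitted every predictor $\sigma(o_{j,t}+\theta^\top\phi_{j,t})$ for which $\theta$ is $s$-sparse with coordinates in $[-R,R]\cap(sT)^{-1}\mathbb Z$. There are at most $m\{d(2RsT+1)\}^s$ of them per round. Rounding any allowed $\theta$ toward zero changes its logit by at most $1/T$. Logistic loss is 1-Lipschitz in the logit, so Theorem 2 gives the corollary. □

The next statement is the standard hypercube bound, included for completeness.

**Proposition 1** (Fixed sources). *Let $d=\lfloor\log_2m\rfloor\ge1$, let $\mathcal X=\{1,\dots,d\}$, and suppose that $N_t\ge d$. For every learner, there are a target law and at most $m$ fixed sources with $\mathbb E\Delta_t\ge d/(64N_t)$.*

*Proof.* Let $X$ be uniform and put $\gamma^2=d/(64N_t)$. The sources are the functions $x\mapsto1/2+\gamma b_x$ for $b\in\{\pm1\}^d$. Choose the true conditional law uniformly among them.

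Changing one sign changes the sample law by at most $18N_t\gamma^2/d$ in Kullback–Leibler divergence, and hence by at most $1/2$ in total variation. For every $p$,
$$(p-\tfrac12-\gamma)^2+(p-\tfrac12+\gamma)^2\ge2\gamma^2.$$
Thus the average squared error at each $x$ is at least $\gamma^2/2$. By Pinsker's inequality, the excess log loss is at least twice the squared error. □

### A.7 Proof of Theorem 3(a)

The construction uses interactive fingerprinting with secret keys (Hardt & Ullman, 2014; Steinke & Ullman, 2015) and a steadily improving component, as in the leaderboard reduction of Hardt (2017). Identity (15) is a form of the fingerprinting lemma (Bun et al., 2017).

Set
$$K=\lceil(100T)^{2/3}\rceil,\qquad J=\lfloor T/K\rfloor\ge2,\qquad M=10^4T,\qquad \gamma=1/20.$$

*The target.* Draw independent uniform keys $\kappa_1,\dots,\kappa_M\in\{\pm1\}^K$, one for each of $M$ users. Independently draw a uniformly random function $\chi:\{1,\dots,U\}\to\{0,1\}$, where $U$ is chosen below.

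A covariate is a pair $(\text{base},u)$. The base lies in $\{\star\}\cup(\{1,\dots,M\}\times\{\pm1\}^K)$, and $u\in\{1,\dots,U\}$. Under $P$, the base is $\star$ with probability $1-1/K$. Otherwise it is $(i,\kappa_i)$ for a uniform user $i$. The component $u$ is independent and uniform, and $Y=\chi(u)$.

*The sources.* Both sources predict $1/2$ in the first $T-KJ$ rounds. The remaining rounds form $K$ phases of length $J$. All users start *active*, with score zero.

At the start of phase $r$, draw $b_r$ uniformly from $[-1,1]$. For active users, draw independent signs $c_r(i)$ with mean $b_r$. For inactive users, set $c_r(i)=0$. Put $e_r(i)=c_r(i)\kappa_i[r]$. Throughout the phase, the two sources $f_+$ and $f_-$ assign to the label $\chi(u)$ the probability
$$\frac12+\frac r{4K}\quad\text{at base }\star,\qquad\qquad \frac12\pm\gamma\,e_r(i)\,\kappa[r]\quad\text{at base }(i,\kappa).$$
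On the support of $P$, the second expression equals $1/2\pm\gamma c_r(i)$.

Let $w_{+,t}$ and $w_{-,t}$ be the learner's total weights on the two predictors of the current phase. Put $\alpha_t=w_{+,t}-w_{-,t}$, and let $\bar\alpha_r$ be its average over the phase. After the phase, add $\bar\alpha_r(c_r(i)-b_r)$ to the score of each active user. A user whose score exceeds $10\sqrt K$ becomes inactive permanently. This strategy uses only $P$, its own randomness, and the published weights.

*Step 1: The weights cannot follow $b_r$.* Let $S$ be the set of users that occur among all $T$ records, so that $\mathbb E|S|\le T/K$. Let $\mathcal G_r$ be generated by:

- all $T$ records, the function $\chi$, and the learner's randomness;
- $b_{r'}$, $c_{r'}$, and coordinate $r'$ of every key, for all $r'<r$.

Then $\bar\alpha_r$ is determined by $\mathcal G_r$ and $e_r$. Given $\mathcal G_r$, the values $e_r(i)$ for active $i\notin S$ are fair signs independent of $(b_r,c_r)$, because their key coordinates are fresh.

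Let $F(b)=\mathbb E[\bar\alpha_r\mid\mathcal G_r,\ b_r=b]$. This is a polynomial in $b$, whose dependence on $b$ comes only through the signs of the active users in $S$. For a sign $c$, we have $\partial_b\log(1+bc)=(c-b)/(1-b^2)$. Differentiating $F$ and integrating by parts gives
$$\mathbb E\Big[\bar\alpha_r\sum_{i\in S\text{ active}}(c_r(i)-b_r)\ \Big|\ \mathcal G_r\Big]=\frac12\int_{-1}^1(1-b^2)F'(b)\,db=2\,\mathbb E[\bar\alpha_rb_r\mid\mathcal G_r]. \tag{15}$$
No score ever exceeds $10\sqrt K+2\le12\sqrt K$. Summing (15) over the phases yields
$$\sum_r\mathbb E[\bar\alpha_rb_r]\le6\sqrt K\,\mathbb E|S|\le6T/\sqrt K\le0.06K.$$

For $i\notin S$, the score is a martingale whose increments have conditional variance at most one. By Kolmogorov's maximal inequality, such a user becomes inactive with probability at most $1/100$. Thus $\bar c_r=M^{-1}\sum_ic_r(i)$ satisfies
$$\mathbb E|\bar c_r-b_r|\le0.01+T/M+M^{-1/2}\le0.02.$$
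Since $\mathbb E|b_r|=1/2$ and $|\bar\alpha_r|\le1$,
$$\sum_r\mathbb E\big[|\bar c_r|-\bar\alpha_r\bar c_r\big]\ge(0.5-0.06-0.04)K=0.4K. \tag{16}$$

*Step 2: The target-only predictor does not help.* At each of the $M+1$ bases in the support, average over $u$ the probability that $p_{\mathrm R,t}$ assigns to $\chi(u)$. Let $\varepsilon_t$ be the largest absolute deviation of these averages from $1/2$.

Given the keys, the records, and the learner's randomness, the unobserved values of $\chi$ are independent fair bits, and $p_{\mathrm R,t}$ is fixed. Hence
$$\mathbb E\varepsilon_t\le(M+1)(T/U+U^{-1/2}).$$
Choose $U$, depending only on $T$, so that $\sum_t\mathbb E\varepsilon_t\le0.01$.

*Step 3: From weights to regret.* Consider a round $t$ in phase $r$, and let $w=1-w_{+,t}-w_{-,t}$. Write $\bar p$ for the probability that $p_t$ assigns to the true label, averaged over $u$. Predictors from before this phase are worse at $\star$ by at least $1/(4K)$. Therefore
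$$\bar p(\star)\le\frac12+\frac{r-w}{4K}+\varepsilon_t,\qquad \bar p(i,\kappa_i)\le\frac12+\gamma\{\alpha_tc_r(i)+w\}+\varepsilon_t.$$

Apply Jensen's inequality over $u$, followed by the tangent bound for $-\log$. At $\star$, the learner's loss exceeds that of either current source by at least $w/(3K)-2\varepsilon_t$. At user $i$, the learner's loss is at least
$$\log2-2\gamma\{\alpha_tc_r(i)+w\}-2\varepsilon_t,$$
whereas the loss of $f_\pm$ is at most $\log2\mp2\gamma c_r(i)+4\gamma^2$. Averaging over the bases gives
$$\mathcal R(p_t)-\min_\pm\mathcal R(f_\pm)\ge\frac{2\gamma}K\big(|\bar c_r|-\alpha_t\bar c_r-2\gamma\big)+\frac wK\Big(\frac{1-1/K}3-2\gamma\Big)-2\varepsilon_t.$$
The middle term is nonnegative. In the initial $T-KJ$ rounds, the same tangent bound gives an excess risk of at least $-2\varepsilon_t$.

Summing over rounds and using (16),
$$\mathbb E\sum_t\Big\{\mathcal R(p_t)-\min_j\mathcal R(f_{j,t})\Big\}\ge0.1\,(0.4-0.1)J-0.02\ge0.02J\ge c_0T^{1/3}.$$
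The sum on the left is at most $\mathrm{Reg}_T$. The expectation includes the random keys and $\chi$, so some fixed choice of them attains the bound. □

### A.8 Proof of Theorem 3(b)

Use the epochs of Section 3.2 and the values of $L$, $\nu$, and $H$ in (4), with $\delta=1/T$. Set
$$n=\lfloor N/L^2\rfloor,\qquad \tau=800L(\zeta/n)^{2/3},\qquad \Lambda=\lceil64L^2/\tau\rceil.$$
If $n=0$ or $\tau>1$, predict $1/2$. Otherwise, $L\le\Lambda\le65L^2/\tau$, and (1) holds because $800^3\ge65\cdot2800^2$. Create $L$ cascades on disjoint records and use them in succession, discarding each after $\Lambda$ alarms.

Start from $p\equiv1/2$. For a submitted $f$, let $\tilde f=(1-\nu)f+\nu/2$, and use the query
$$q=\min\Big\{\frac1{2L}\Big(\frac{\tilde f(y\mid x)}{p(y\mid x)}-1\Big),\,1\Big\},\qquad v=q^2.$$
Sweep over $\mathcal F_t$, restart after each alarm, and deploy $p$ when a sweep passes. At a level-1 alarm, update
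$$p\leftarrow p+\frac a{2L}(\tilde f-p).$$
If a cascade fails or all are discarded, keep $p$ fixed for the rest of the epoch. This is a weighting learner with $p_{\mathrm R,t}\equiv1/2$. The analyst of each cascade is admissible because $v\le1$.

Both $p$ and $\tilde f$ give each label probability at least $\nu/2$, so their losses are at most $L$. An update increases $\log p(y\mid x)$ by at least $\log(1+aq)\ge a(q-av)$. Let $\mu_i$ be the probability that cascade $i$ is reached, and let $\mu_{L+1}$ be the probability that all are discarded. Telescoping gives $\mathbb EG_i\le16L^2\mu_i$. Theorem 1(a) then gives
$$2\Lambda\tau\,\mu_{i+1}\le\tau\,\mathbb EW_i\le64L^2\mu_i+\nu.$$
Thus $\mu_{i+1}\le(\mu_i+\nu)/2$, and $\mu_{L+1}\le2\nu$.

The same display gives $\mathbb EW_i\le65L^2/\tau\le Ln$, so some cascade fails with probability at most $N\nu$. Including the exceptions in Theorem 1(b), the total exceptional probability is at most $(2+N+L)\nu\le\delta/(2N)$.

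Outside this event, apply Lemma 3 with $B=2L$ and use $\mathcal R(\tilde f)\le\mathcal R(f)+2\nu$. Every deployment then satisfies
$$\Delta_t\le2L(L+1)\tau+2\nu\le CL^5(\zeta/N)^{2/3}.$$
The final bound also holds when $n=0$ or $\tau>1$. On the exceptional event, $\Delta_t\le L$. Finally, $N>(t-1)/4$, $L\le C\log T$, and $\zeta\le C\log(mT)$. Summing over $t$ proves the claim. □
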